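\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}[Theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathcal{S}^{d-1}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\He}{d_{\mathrm{H}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}

\title{Total Variation Distance and Stein's Method of Moments\\ for Fisher-Bingham Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the total variation and Hellinger distances between any two Fisher-Bingham distributions, and the Fisher information of the family, up to universal multiplicative constants. The formulas contain no normalising constant and hold for all dimensions $d\ge2$ and all parameter values. We then study Stein's method of moments in these distances. For $n$ von Mises-Fisher observations in fixed dimension, with concentration growing faster than $\sqrt n$, the Fisher-Bingham estimator of Fischer, Gaunt and Swan puts almost all of its mass at the antipode with probability tending to $1/2$. A modified explicit estimator attains the optimal rate $d/\sqrt n$ uniformly over all unimodal Fisher-Bingham distributions, however concentrated, provided that its tuning constant and $n/d^2$ are large enough.
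\end{abstract}

\section{Introduction}

Many of the standard models for data on the unit sphere $\Sp\subset\mathbb R^d$, $d\ge2$, belong to the \emph{Fisher-Bingham} family. Its members $P_\theta$ have densities
\begin{align*}
p_\theta(x)=\frac{1}{C(\mu,A)}\exp(q_\theta(x)),\qquad q_\theta(x)=\mu^\top x+x^\top Ax,
\end{align*}
with respect to surface area, where $\theta=(\mu,A)$, $\mu\in\mathbb R^d$ and $A$ is symmetric. The von Mises-Fisher (vMF), Watson, Bingham and Kent distributions are special cases \cite{kent,mj}. The constant $C(\mu,A)$ has to be approximated or computed numerically \cite{ct,ks,kw}, and this has motivated estimators that avoid it.

Fischer, Gaunt and Swan \cite{fgs} obtained such an estimator from Stein's method of moments. With their test functions, it solves the score matching equations of \cite{mkl}. In \cite[Remark 2.3]{fgs} they report a sample for which the estimated parameter is far from the truth, although the two distributions look alike. They infer that parameter errors understate the quality of the estimator, and note that the normalising constant leaves them without another way to assess it. This raises two questions. When are two Fisher-Bingham distributions close? And is the fitted distribution close to the true one?

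For Gaussian distributions, the first question is answered up to universal constants in \cite{dmr}; see also \cite{aal}. On the sphere, several divergences between vMF distributions can be written with Bessel functions \cite{kr}, and uniform asymptotics for Bingham integrals are developed in \cite{wzz}. We know of no result for the whole family. The Hellinger affinity is a ratio of normalising constants, but approximating these within a fixed factor says nothing about small distances. Concerning the second question, \cite{ny} compares the asymptotic variances of Stein estimators at a fixed parameter. The guarantees in \cite{khr,pab} depend on a Poincar\'e constant or on a bound for the parameters, and score-based methods are known to overlook isolated components \cite{wk}.

Our main result answers the first question for the whole family. We attach to $\theta$ one Gaussian distribution, its mirror image, and a weight. Means and covariances under these Gaussians give the total variation distance, the Hellinger distance and the Fisher information, up to constants that depend neither on the dimension nor on the parameters. We start from the saddlepoint representation of Kume and Wood \cite{kw}. The proof then uses a log-concave structure on one hemisphere, which is a probabilistic version of the hidden convexity of quadratic optimisation on a sphere \cite{bt}. It makes the method of Nazarov, Sodin and Volberg \cite{nsv} available.

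Section \ref{sec_fb} contains the formulas. In Section \ref{sec_vmf} we show that the answer to the second question is negative even for vMF data, and compute the limiting probability of failure in fixed dimension. In Section \ref{sec_uni} we modify the estimator and prove that it is rate-optimal over all unimodal distributions. The proofs are in Appendix \ref{appendix}.

\section{Fisher-Bingham distribution}\label{sec_fb}

We write $\TV(P,P')=\frac12\int|p-p'|$ and $\He^2(P,P')=\frac12\int(\sqrt p-\sqrt{p'})^2$. The notation $\alpha\asymp\beta$ means $c\beta\le\alpha\le C\beta$ for universal constants $c,C>0$. A \emph{quadratic} is a real polynomial of degree at most two, and $Q(x)=\|x\|^2-1$.

Given $\theta$, there is a unique $\lambda_\theta>\lambda_{\max}(A)$ such that
\begin{align*}
W=\tfrac12(\lambda_\theta I_d-A)^{-1}\quad\text{and}\quad m=W\mu\qquad\text{satisfy}\qquad \tr W+\|m\|^2=1 .
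\end{align*}
Then $P_\theta$ is $N(m,W)$ conditioned on $Q=0$. Let $w_1$ be the largest eigenvalue of $W$, and let $e_1$ be any corresponding unit eigenvector with $m_1=e_1^\top m\ge0$. Put
\begin{gather*}
t=\sqrt{m_1^2+w_1},\qquad \xi=m+(t-m_1)e_1,\qquad \Sigma_0=W-\frac{W\xi\xi^\top W}{\xi^\top W\xi},\\
\omega=\|\Sigma_0\|_F,\qquad \Sigma=\Big(W^{-1}+\frac{\xi\xi^\top}{\omega^2}\Big)^{-1},
\end{gather*}
where $\|\cdot\|_F$ is the Frobenius norm. With the reflection $\rho=I_d-2e_1e_1^\top$, the two Gaussians and their weights are
\begin{align*}
\Gamma_+=N(\xi,\Sigma),\quad \pi_+=1,\qquad\qquad \Gamma_-=N(\rho\xi,\rho\Sigma\rho),\quad \pi_-=\exp(-2m_1t/w_1).
\end{align*}
Adding a multiple of $Q$ to a quadratic $f$ does not change it on the sphere. We therefore regress $f$ on $Q$ and define
\begin{align*}
u_\pm(f)=\E_{\Gamma_\pm}[f]-\frac{\Cov_{\Gamma_\pm}[f,Q]}{\Var_{\Gamma_\pm}[Q]}\,\E_{\Gamma_\pm}[Q],\qquad
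v_\pm(f)=\Var_{\Gamma_\pm}[f]-\frac{\Cov_{\Gamma_\pm}[f,Q]^2}{\Var_{\Gamma_\pm}[Q]} .
\end{align*}
These quantities are explicit, since under $N(\xi,\Sigma)$
\begin{align*}
\E[f]=f(\xi)+\tfrac12\tr(\Sigma\nabla^2f),\qquad
\Cov[f,g]=\nabla f(\xi)^\top\Sigma\nabla g(\xi)+\tfrac12\tr(\Sigma\nabla^2f\,\Sigma\nabla^2g).
\end{align*}
A prime marks the corresponding quantities for a second parameter $\theta'$.

\begin{Theorem}\label{thm_dist}
Let $d\ge2$, let $\theta,\theta'$ be arbitrary, and put $f=q_{\theta'}-q_\theta$. For $r=1,2$ define
\begin{align*}
D_r(\theta,\theta')=\sum_{i,j\in\{+,-\}}\pi_i\,\pi_j'\,
\min\Big\{1,\ v_i(f)+v_j'(f)+\big(u_i(f)-u_j'(f)\big)^2\Big\}^{r/2}.
\end{align*}
Then
\begin{align*}
\TV(P_\theta,P_{\theta'})\asymp D_1(\theta,\theta')\qquad\text{and}\qquad \He^2(P_\theta,P_{\theta'})\asymp D_2(\theta,\theta').
\end{align*}
\end{Theorem}

The Fisher information at $\theta$ in the direction of a quadratic $f$ equals $\Var_{P_\theta}[f]$. It has a similar description.

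\begin{Theorem}\label{thm_fisher}
For all $d\ge2$, all $\theta$ and all quadratics $f$,
\begin{align*}
\Var_{P_\theta}[f]\asymp v_+(f)+\pi_-\Big(v_-(f)+\big(u_+(f)-u_-(f)\big)^2\Big).
\end{align*}
\end{Theorem}

For each parameter, the formulas require one eigendecomposition and the root of one monotone scalar equation. We have not computed the universal constants, so the formulas give orders of magnitude rather than numerical approximations.

\begin{Remark}
The weights reflect a real difference from the Gaussian family, where $\TV\asymp\He$. If $A=\alpha e_1e_1^\top$, $\mu=\beta e_1$ and $\alpha\to\infty$, the distances between the laws with different $\beta$ converge to distances between Bernoulli distributions. Hence $\TV$ and $\He$ are not comparable on the Fisher-Bingham family.
\end{Remark}

\section{von Mises-Fisher distribution}\label{sec_vmf}

Let $A=0$ and $\mu=\kappa e_1$ with $\kappa\ge d$. Then $W=w_1I_d$ with $w_1\asymp1/\kappa$, $t\asymp1$ and $e_1^\top\Sigma e_1\asymp d/\kappa^2$, while $\pi_-\le e^{-c\kappa}$. By Theorem \ref{thm_fisher}, the Fisher information in the direction
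\begin{align*}
f(x)=(e_1^\top x-t)^2,\qquad\text{that is,}\qquad (\delta\mu,\delta A)=(-2te_1,\ e_1e_1^\top),
\end{align*}
is $O(d^2/\kappa^4)$. The poor identification observed in \cite[Remark 2.3]{fgs} is thus a property of the model. The main errors reported there, $114.2$ in $\mu_1$ and $-61.3$ in $A_{11}$, lie almost exactly along this line.

In that sample the error was a negative multiple of $f$, which lowers the density far from the data. A positive multiple can create a dominant mode at the antipode. Let $\hat\theta_n^{\mathrm{ST}}$ be the Fisher-Bingham estimator of \cite[Section 2]{fgs}. With a bar denoting a sample mean, it is the solution $\theta$ of
\begin{align}\label{eq_st}
\overline{\Delta_{\mathcal S}g(X)+\langle\nabla_{\mathcal S}q_\theta(X),\nabla_{\mathcal S}g(X)\rangle}=0\qquad\text{for all quadratics }g,
\end{align}
where $\Delta_{\mathcal S}$ and $\nabla_{\mathcal S}$ are the spherical Laplacian and gradient. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

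\begin{Theorem}\label{thm_fail}
Fix $d\ge2$. Let $X_1,\ldots,X_n$ be i.i.d.\ from $P_{\theta_n}$ with $\theta_n=(\kappa_ne_1,0)$, where $\kappa_n\to\infty$ and $\sqrt n/\kappa_n\to\tau\in[0,\infty)$. Then $\hat\theta_n^{\mathrm{ST}}$ exists with probability tending to one, and
\begin{align*}
\TV\big(P_{\hat\theta_n^{\mathrm{ST}}},P_{\theta_n}\big)\overset{D}{\longrightarrow}\mathrm{Bernoulli}\Big(\Phi\Big(-\tau\sqrt{(d^2-1)/8}\Big)\Big).
\end{align*}
The mass that $P_{\hat\theta_n^{\mathrm{ST}}}$ gives to the cap $\{e_1^\top x<-s\}$ has the same limit, for every fixed $s\in(0,1)$.
\end{Theorem}

\begin{Remark}
The limiting probability of failure is $1/2$ when $\kappa_n/\sqrt n\to\infty$. In the example of \cite{fgs} we have $d=3$, $n=1000$ and $\kappa=40$, and the asymptotic formula gives about $0.21$. So a large parameter error is sometimes harmless, but at other times the fitted distribution is nearly singular with respect to the truth.
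\end{Remark}

\section{Unimodal distributions}\label{sec_uni}

The form of $\Sigma$ suggests two changes. The test functions should be adapted to the covariance of the data, and the rank-one term in $\Sigma^{-1}$ identifies the direction in which a positive error is dangerous.

Let $X_1,\ldots,X_{2n}$ be i.i.d.\ from $P_\theta$. Let $\hat\xi$ and $\hat\Sigma$ be the sample mean and covariance of the first $n$ observations, and let a bar denote the mean over the last $n$. For a quadratic $g$, the vector field
\begin{align*}
V_g(x)=\big((x^\top\hat\Sigma x)\hat\Sigma-\hat\Sigma xx^\top\hat\Sigma\big)\nabla g(x)
\end{align*}
is tangent to every sphere centred at the origin. The divergence theorem therefore gives the Stein identity $\E_{P_\theta}[\dv V_g+V_g^\top\nabla q_\theta]=0$ for each fixed $\hat\Sigma$. Let $\tilde\theta=(\tilde\mu,\tilde A)$, with $\tilde A_{dd}=0$, solve the linear system
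\begin{align}\label{eq_new}
\overline{\dv V_g(X)+V_g(X)^\top\nabla q_{\tilde\theta}(X)}=0\qquad\text{for all quadratics }g.
\end{align}
This is a matrix-weighted score matching equation of the kind studied in \cite{barp}, and it reduces to \eqref{eq_st} when $\hat\Sigma$ is replaced by $I_d$. For a tuning constant $\Lambda$, our estimator $\hat\theta_n=(\hat\mu_n,\hat A_n)$ is
\begin{align}\label{eq_corr}
\hat\mu_n=\tilde\mu+2\Lambda_n\|\hat\xi\|^2\hat\xi,\qquad \hat A_n=\tilde A-\Lambda_n\hat\xi\hat\xi^\top,\qquad \Lambda_n=\frac{\Lambda d}{\sqrt n\,\|\hat\Sigma\|_F^2}.
\end{align}
We need the mirror component to be either light or close to the main one. The number $L=t/(e_1^\top\Sigma e_1)^{1/2}$ measures their separation.

\begin{Assumption}\label{ass}
The parameter satisfies $\pi_-L^{16}\le K$.
\end{Assumption}

We call $P_\theta$ \emph{unimodal} if $p_\theta$ has exactly one local maximum on $\Sp$.

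\begin{Theorem}\label{thm_est}
(i) Every unimodal $P_\theta$ satisfies Assumption \ref{ass} with a universal constant $K$.

(ii) For $K\ge1$ and $\delta\in(0,1)$ there is $C_0=C_0(K,\delta)$ with the following property. If $d\ge2$, $\Lambda\ge C_0$, $n\ge C_0\Lambda^2d^2$ and Assumption \ref{ass} holds, then with probability at least $1-\delta$ the estimator $\hat\theta_n$ exists and
\begin{align*}
\TV(P_{\hat\theta_n},P_\theta)\le\sqrt2\,\He(P_{\hat\theta_n},P_\theta)\le C_0\Lambda\,\frac{d}{\sqrt n}.
\end{align*}

(iii) For all $d\ge2$, $n\ge1$ and every estimator $\hat P$ based on $2n$ observations, there is a unimodal $P_\theta$ under which $\TV(\hat P,P_\theta)\ge c\min\{1,d/\sqrt n\}$ with probability at least $1/2$. Here $c>0$ is universal.
\end{Theorem}

\begin{Remark}
No bound on $\mu$ or $A$ is required. However, part (ii) does not cover two widely separated modes of comparable weight, such as those of a concentrated bipolar Watson distribution. The minimum distance estimator \cite{dl} has rate $d/\sqrt n$ on the whole family, but it requires integration and a search over the parameter space. We leave open the construction of an explicit estimator with that property. Theorems \ref{thm_dist} and \ref{thm_fisher} have no such restriction.
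\end{Remark}

\appendix
\section{Proofs}\label{appendix}

Unless stated otherwise, $c,C$ are positive universal constants that may change from line to line. We write $\|\cdot\|_\Gamma$ for the $L^2(\Gamma)$ norm. We use the following facts about polynomials of bounded degree in a standard Gaussian vector $z$, with constants independent of the dimension.

\begin{itemize}
\item[(G1)] All $L^p$ norms, $1\le p<\infty$, are equivalent, also for vector-valued polynomials. By the Paley-Zygmund inequality, a centred $f$ therefore satisfies $f\ge c\|f\|_2$ with probability at least $c$. Moreover $\E\|\nabla f\|^2\asymp\Var[f]$, and $\|\dv V-z^\top V\|_2\le C\|V\|_2$ for polynomial fields $V$. See \cite{janson}.
\item[(G2)] If $f\neq0$ has degree at most $k$, then $\mathbb P(|f|\le s\|f\|_2)\le Cs^{1/k}$ \cite{cw}.
\item[(G3)] For a homogeneous $h=\sum h_\alpha z^\alpha$, let $[h]^2=\sum\alpha!\,h_\alpha^2$. This norm is rotation invariant, does not increase when a variable is set to zero, and satisfies $[g][h]\le[gh]\le C[g][h]$ \cite{bbem}. If $\deg f\le k$ and $f_k$ is its homogeneous part of degree $k$, then $[f_k]$ is the $L^2$ distance from $f$ to the polynomials of degree less than $k$.
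\end{itemize}

We also need one fact about a log-concave probability measure $\nu$. Suppose that $h$ is concave and $\nu(h\ge s)\ge p$ with $s,p>0$. For $0<\eta<1$, log-concavity gives $\nu(h\ge\eta s)\ge\nu(h\ge0)\,p^\eta$, so $\nu(0\le h<\eta s)\le\eta\log(1/p)$. Consequently
\begin{align}\label{eq_neg}
\int_{h>0}h^{-3/4}\,d\nu\le C_p\,s^{-3/4}.
\end{align}

Fix $\theta$ and write $P=P_\theta$, $\Gamma=\Gamma_+$ and $G=N(m,W)$. We use an eigenbasis of $W$ that starts with $e_1$, with eigenvalues $w_1\ge\cdots\ge w_d$, and write $x=(x_1,y)$. Then $\mu_1=m_1/w_1\ge0$ and $\pi_-=e^{-2\mu_1t}$. Put $a^2=\xi^\top W\xi=m^\top Wm+w_1^2$, $S^2=a^2+\omega^2$ and $\epsilon=\omega/S$. The Sherman-Morrison formula and eigenvalue interlacing give
\begin{align}\label{eq_basic}
\Sigma=\Sigma_0+\epsilon^2\frac{W\xi\xi^\top W}{a^2}\preceq W,\qquad \Sigma\xi=\epsilon^2W\xi,\qquad w_1\le a,\qquad w_2\le\omega\le\|W\|_F\le\omega+w_1 .
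\end{align}
In the coordinates $z$ defined by $x=\xi+\Sigma^{1/2}z$, the measure $\Gamma$ is standard Gaussian and the sphere is the zero set of
\begin{align*}
R=Q/\omega=b^\top z+z^\top Hz+\mathrm{const},\qquad H=\Sigma/\omega,\qquad b=2\Sigma^{1/2}\xi/\omega,\qquad \|b\|=2a/S\le2 .
\end{align*}
Derivatives are taken in $z$ unless indicated otherwise. Let $\zeta=(x_1-t)/\sqrt{\Sigma_{11}}$, which is a standard normal linear function of $z$, and let $\mathcal B=\{|\zeta|\le1/2\}$. Since $0\le t-m_1\le\sqrt{w_1}$, there are $\delta_1,\delta_2\in[0,1]$ with
\begin{align}\label{eq_dens}
\frac{dG}{d\Gamma}=\epsilon\exp\Big(\frac{(b^\top z)^2}{8}-\delta_1\zeta-\delta_2\Big).
\end{align}

\begin{Lemma}\label{lem_geo}
(a) $1\le\|H\|_F\le2$, $\Sigma_{11}\le\min\{w_1,2\omega\}$ and $|\E_\Gamma[R]|\le2$.

(b) On every hyperplane through $z=0$, the function $R$ has Gaussian variance at least $c$.

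(c) The sets $\mathcal B\cap\{R\le-c\}$ and $\mathcal B\cap\{R\ge c\}$ have $\Gamma$-measure at least $c$.
\end{Lemma}

\begin{proof}
(a) By \eqref{eq_basic}, $\omega\le\|\Sigma\|_F\le\omega+\epsilon^2w_1\le2\omega$ and $\Sigma\preceq W$. This gives the first two claims. Under $\Gamma$, given $x_1=t$, the vector $x$ has mean $\xi$. The conditional covariance of $y$ is $\mathrm{diag}(w_2,\ldots,w_d)$ minus a positive semidefinite matrix of rank at most one, whose trace is at most $w_2\le\omega$. As $\|\xi\|^2+\sum_{i\ge2}w_i=1$, we get
\begin{align}\label{eq_cm}
-1\le\E_\Gamma[R\mid\zeta=0]\le0 .
\end{align}
Removing the conditioning adds a number in $[0,\|H\|_{\mathrm{op}}]$ to the mean.

(b) If $\Pi$ is the projection onto the hyperplane, the variance is $\|\Pi b\|^2+2\|\Pi H\Pi\|_F^2$. Suppose that $\|\Pi H\Pi\|_F\le1/2$. Since $\|\Pi H\Pi\|_F=\|H^{1/2}\Pi H^{1/2}\|_F\ge\|H\|_F-\|H\|_{\mathrm{op}}$, we have $1/2\le\|H\|_{\mathrm{op}}\le a/\omega$. Hence $\|b\|\ge2/\sqrt5$. The projection $\Pi_b$ onto $b^\perp$ satisfies $H^{1/2}\Pi_bH^{1/2}=\Sigma_0/\omega$, so
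\begin{align*}
1=\|\Pi_bH\Pi_b\|_F\le\tfrac12+4\|\Pi-\Pi_b\|_{\mathrm{op}}=\tfrac12+4\|\Pi b\|/\|b\| .
\end{align*}
Thus $\|\Pi b\|\ge c$.

(c) Let $\Pi$ project onto $\{\zeta=0\}$ and put $R_0(z)=R(\Pi z)$. Its variance $s^2$ lies in $[c,C]$. By \eqref{eq_cm} and (G1), $\Gamma(R_0\le-c)\ge c$. Next let $\Gamma'$ be the image of $\Gamma$ under $z\mapsto z+2s^{-2}(\Pi H\Pi z+\Pi b)$. Since $H\succeq0$, this map raises the mean of $R_0$ by at least $2$, so $\Gamma'(R_0\ge1)\ge c$. The Kullback-Leibler divergence of $\Gamma'$ from $\Gamma$ is at most $2/s^2$. Hence $\Gamma(R_0\ge1)\ge c$. Finally, $|R-R_0|\le|\zeta|Y$ for $|\zeta|\le1$, where $\E_\Gamma[Y]\le C$ and $(R_0,Y)$ is independent of $\zeta$. Intersect the two events with $\{Y\le C,\ |\zeta|\le c\}$, for $C$ large and then $c$ small.
\end{proof}

Let $P_+$ be $P$ conditioned on $x_1>0$, and let $\nu$ be the probability measure proportional to $x_1P_+$. We abbreviate $\|\cdot\|_+=\|\cdot\|_{P_+}$. Let $G_u$ be the measure on $\{Q=u\}$ given by the coarea formula $G=\int G_u\,du$, so that $P$ is proportional to $G_0$. Similarly, let $\gamma$ be the measure on $\{R=0\}$ whose density with respect to surface area in $z$ is the standard Gaussian density divided by $\|\nabla R\|$. By \eqref{eq_dens},
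\begin{align}\label{eq_G0}
G_0\ge cS^{-1}\mathbf 1_{\mathcal B}\,\gamma .
\end{align}

\begin{Lemma}\label{lem_poly}
(a) $\nu\ge c\,\mathbf 1_{\mathcal B}\,\gamma$.

(b) Let $1\le k\le4$, and let $f$ be a polynomial of degree at most $k$ with $\|f\|_+>0$. Under both $\nu$ and $P_+$, for all $s>0$,
\begin{align*}
\mathbb P(|f|\ge s\|f\|_+)\le C\exp(-cs^{1/(2k)}),\qquad \mathbb P(|f|\le s\|f\|_+)\le Cs^{1/(6k)}.
\end{align*}
In particular, for fixed $p<\infty$, its $L^p$ norms under both measures are comparable to $\|f\|_+$.
\end{Lemma}

\begin{proof}
(a) On $\{x_1>0\}$ use the coordinates $(y,u)$, where $u=Q(x)$. Since $x_1\,dx=\frac12\,dy\,du$, the measure $x_1G$ has density proportional to
\begin{align*}
\exp\Big(-\frac{u}{2w_1}-\frac12\sum_{i\ge2}\Big(\frac1{w_i}-\frac1{w_1}\Big)y_i^2+\sum_{i\ge2}\mu_iy_i+\mu_1\sqrt{1+u-\|y\|^2}\Big)
\end{align*}
on the convex set $\{\|y\|^2<1+u\}$. This density is log-concave. Hence $\nu$ is log-concave in $y$, and $M(u)=\int t^{-1}\max\{x_1,0\}\,dG_u$ is log-concave by Pr\'ekopa's theorem.

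We have $\int M\le1$, $G(x_1\ge t)\ge\Phi(-1)$ and $\Var_G[Q]=4m^\top Wm+2\|W\|_F^2\ge S^2$. By (G2), $\int(u-s)^2M(u)\,du\ge cS^2$ for every $s$. A log-concave probability density on the line is bounded by the reciprocal of its standard deviation \cite[Lemma 5.5]{lv}. So $M(0)\le C/S$. Since $x_1\ge t/2$ on $\mathcal B$, the claim follows from \eqref{eq_G0}.

(b) Regard $f$ as a function of $y$ in the closed unit ball. A segment $I$ in the ball lifts to an arc of a half circle, on which $f$ is a trigonometric polynomial of degree at most $k$ in an angle $\phi\in[-\pi/2,\pi/2]$. Length on $I$ is proportional to $\cos\phi\,d\phi$, and a nonnegative concave function on an interval is at most twice its average. So a set $I'\subset I$ of relative length at least $1/\lambda$ has relative length at least $1/(4\lambda)$ in the variable $s=\tan(\phi/2)\in[-1,1]$. The function $(1+s^2)^kf$ is a polynomial in $s$ of degree at most $2k$. The Remez inequality gives
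\begin{align}\label{eq_remez}
\sup_I|f|\le(24\lambda)^{2k}\sup_{I'}|f| .
\end{align}
We now use the geometric lemma of \cite{nsv}. Let $\nu$ be a log-concave probability measure on a convex body, $E$ a closed subset and $\lambda>1$. Let $E_\lambda$ be the set of $y\in E$ such that $E$ fills a fraction at least $1-1/\lambda$ of every segment in the body that contains $y$. The lemma states that $\nu(E_\lambda)\le\nu(E)^\lambda$. With $E=\{|f|\ge s\}$ and \eqref{eq_remez}, it yields
\begin{align*}
\nu\big(|f|>(24\lambda)^{2k}s\big)\le\nu(|f|\ge s)^\lambda .
\end{align*}
Let $f_*$ be the median of $|f|$ under $\nu$. First let $s\downarrow f_*$, and then instead take $\lambda=1/\nu(|f|<s)$. We obtain
\begin{align*}
\nu\big(|f|>(24\lambda)^{2k}f_*\big)\le2^{-\lambda},\qquad \nu(|f|<s)\le24(s/f_*)^{1/(2k)}.
\end{align*}
The density $dP_+/d\nu$ is proportional to $h^{-1/2}$ with $h=1-\|y\|^2$. By \eqref{eq_neg}, applied at the median of $h$, its $L^{3/2}(\nu)$ norm is at most $C$. Thus $P_+(E)\le C\nu(E)^{1/3}$ for every event $E$. Both estimates therefore transfer to $P_+$, and they imply $\|f\|_+\asymp f_*$.
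\end{proof}

The next lemma is the central step. For a quadratic $f$, let $N_\pm(f)=\min_\lambda\|f-\lambda Q\|_{\Gamma_\pm}$. Since $\Var_\Gamma[R]\ge2$ and $|\E_\Gamma[R]|\le2$, carrying out the minimisation gives
\begin{align}\label{eq_N}
N_\pm(f)^2\asymp u_\pm(f)^2+v_\pm(f).
\end{align}
Part (c) of the lemma is needed only for Theorem \ref{thm_est}.

\begin{Lemma}\label{lem_norm}
(a) $\gamma(\mathcal B)\ge c$, and $\|f\|_+\le C\|f\|_\Gamma$ whenever $\deg f\le4$.

(b) $\|f\|_+\asymp N_+(f)$ for every quadratic $f$. If $f$ is affine, then $\|f\|_+\asymp\|f\|_\Gamma$.

(c) For every quadratic $f$, the matrix $J_f=\nabla R\,\nabla f^\top-\nabla f\,\nabla R^\top$ satisfies $\E_{P_+}\|J_f\|_F^2\ge c\,v_+(f)$.
\end{Lemma}

\begin{proof}
(a) The measure $\Gamma$ conditioned on the convex set $\mathcal B$ satisfies the Gaussian isoperimetric inequality \cite{bl}: a set of measure $p$ has boundary measure at least $\varphi(\Phi^{-1}(p))$. Applied to $\{R<0\}$, with Lemma \ref{lem_geo}(c), this gives $\int_{\mathcal B}\|\nabla R\|\,d\gamma\ge c$. Let $\|f\|_\Gamma\le1$ and $V=(1+f^2)\nabla R$. By the divergence theorem and (G1),
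\begin{align*}
\int(1+f^2)\|\nabla R\|^2\,d\gamma=\int_{R<0}(\dv V-z^\top V)\,d\Gamma\le C .
\end{align*}
The Cauchy-Schwarz inequality now gives $\int_{\mathcal B}(1+f^2)^{-1}d\gamma\ge c$. In particular $\gamma(\mathcal B)\ge c$. By Lemma \ref{lem_poly}(a) we get $\nu(|f|\le C)\ge c$, and so $\|f\|_+\le C$ by Lemma \ref{lem_poly}(b).

The upper bound in (b) follows from (a). For affine $f$ we have $\|f-\lambda R\|_\Gamma\ge|\lambda|$ and $\|R\|_\Gamma\le C$, so $N_+(f)\asymp\|f\|_\Gamma$. It remains to prove the lower bounds in (b) and (c). We distinguish two cases according to $\eta=\|H\|_{\mathrm{op}}$. The universal threshold $\eta_0$ is fixed in the first case.

\emph{Case 1: $\eta\le\eta_0$.} Subtract a multiple of $R$ from $f$ so that $F=\frac12\nabla^2f$ satisfies $\tr(FH)=0$. Put
\begin{align*}
\sigma^2=2\|H\|_F^2\in[2,8],\qquad Y=(z^\top Hz-\tr H)/\sigma,\qquad U=R/\sigma-Y,\qquad \mathcal D=(Hz)^\top\nabla .
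\end{align*}
The function $U$ is affine, with $\|U\|_\Gamma\le C$. If $\Var_\Gamma[f]\le1$, computing means and variances shows that, in $L^2(\Gamma)$,
\begin{align}\label{eq_D}
\mathcal DY=\sigma+O(\eta),\qquad \mathcal DU=O(\eta),\qquad \mathcal D\zeta=O(\eta),\qquad \mathcal Df=O(\eta).
\end{align}
For (b), normalise $\|f\|_\Gamma=1$. We use the solution of Stein's equation for a point mass,
\begin{align*}
g(s,u)=\frac{\varphi(u)}{\varphi(s)}\big(\mathbf 1_{\{s+u>0\}}-\Phi(s)\big).
\end{align*}
Monotonicity of the Mills ratio gives $|g|\le1$. The function jumps by $1$ across $s+u=0$, and elsewhere $\partial_sg=sg-\varphi(u)$ and $\partial_ug=-ug$. Let $\Psi=f^2\max\{1-4\zeta^2,0\}^2$ and $V=\Psi\,g(Y,U)Hz$. Away from $\{R=0\}$, \eqref{eq_D} and (G1) give
\begin{align*}
\dv V-z^\top V=\mathcal D(\Psi g)-\sigma Y\Psi g=-\sigma\Psi\varphi(U)+O(\eta)\qquad\text{in }L^1(\Gamma).
\end{align*}
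Applying the divergence theorem on both sides of $\{R=0\}$, we find
\begin{align*}
\int\Psi\,\mathcal DR\,d\gamma=\sigma\,\E_\Gamma[\Psi\varphi(U)]+O(\eta).
\end{align*}
By (G2), the event $\{|\zeta|\le1/4,\ |U|\le C,\ |f|\ge c\}$ has probability at least $c$. So the right side is at least $c$ if $\eta_0$ is small. By Lemma \ref{lem_poly} and (a), the left side is at most $C\,\E_\nu[f^2|\mathcal DR|]\le C\|f\|_+^2$. This proves (b).

For (c), normalise $\Var_\Gamma[f]=1$. Applying (b) to each entry, write $J_f=R\,\Omega+E$, where $\Omega$ is a constant matrix and $\|E\|_\Gamma\le C\|J_f\|_+$. We have $\E_\Gamma[YR]=\sigma$ and $\E_\Gamma[YJ_f]=8(H^2F-FH^2)/\sigma$. Hence $\|\Omega\|_F\le C(\|E\|_\Gamma+\eta)$, and so $\|J_f\|_\Gamma\le C(\|J_f\|_++\eta)$. On the other hand, by \eqref{eq_D},
\begin{align*}
J_f^\top Hz=(\mathcal DR)\nabla f-(\mathcal Df)\nabla R=\sigma^2\nabla f+O(\eta).
\end{align*}
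By (G1), $\|J_f\|_\Gamma\ge c-C\eta$. This proves (c) if $\eta_0$ is small.

\emph{Case 2: $\eta>\eta_0$.} Rotate $z=(z_0,z')$ so that $z_0$ is the coordinate along a top eigenvector of $H$. Completing the square gives
\begin{align*}
R=\eta\,\big(s^2-h(z')\big),\qquad s=z_0+s_0,\qquad |s_0|\le C .
\end{align*}
Here $h$ is a concave quadratic. By Lemma \ref{lem_geo}, $\|h\|_\Gamma\le C$, $\Var_\Gamma[h]\ge c$ and $\Gamma(h\ge c)\ge c$. Modulo $R$, we can write $f=\alpha(z')+s\beta(z')$ with $\alpha$ quadratic and $\beta$ affine. Removing the $s^2$ term is a bounded projection, so
\begin{align}\label{eq_ab}
N_+(f)\asymp\|\alpha\|_\Gamma+\|\beta\|_\Gamma .
\end{align}
Choose the coordinates $z'=(z_1,\ldots,z_{d-1})$ so that $\beta=\beta_0+\beta_1z_1$. Write $\alpha_2$ and $-h_2$ for the homogeneous quadratic parts of $\alpha$ and $h$, so that $h_2\ge0$.

Normalise $\|\alpha\|_\Gamma+\|\beta\|_\Gamma=1$. We claim that $T=\alpha^2-h\beta^2$ satisfies $\|T\|_\Gamma\ge c$. If not, there is a sequence of examples, in varying dimensions, with $\|T\|_\Gamma\to0$. We use (G3) repeatedly. First, $[\alpha_2^2+\beta_1^2z_1^2h_2]\to0$. Setting $z_1=0$ shows that $[\alpha_2-z_1\ell]\to0$ for linear forms $\ell$, and then $[\ell^2+\beta_1^2h_2]\to0$. Both forms are nonnegative, so $[\ell]\to0$ and $\beta_1^2[h_2]\to0$. Thus $\alpha$ is affine up to $o(1)$ in $L^2$.

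If $|\beta_1|$ stayed away from zero along a subsequence, $h$ would also be affine up to $o(1)$. The cubic part of $T$ would then force $\Var_\Gamma[h]\to0$, which is impossible. Hence $\beta_1\to0$ and $T=(\alpha_0+\alpha_1)^2-\beta_0^2h+o(1)$, where $\alpha_0+\alpha_1$ is the affine approximation of $\alpha$ and $\alpha_1$ is linear. The quadratic part $\alpha_1^2+\beta_0^2h_2$ gives $[\alpha_1]\to0$. Then $\Var_\Gamma[h]\ge c$ gives $\beta_0\to0$, and finally $\alpha_0\to0$. This contradicts the normalisation and proves the claim.

The $z'$-marginal of $\gamma$ has density at most $Ch^{-1/2}\mathbf 1_{\{h>0\}}$ with respect to the standard Gaussian measure. By \eqref{eq_neg}, $\gamma(E)\le C\,\Gamma(E)^{1/3}$ for events $E$ that depend only on $z'$. With (G2) and $\gamma(\mathcal B)\ge c$, this gives $\gamma(\mathcal B\cap\{|T|\ge c\})\ge c$. So $\|T\|_+\ge c$ by Lemma \ref{lem_poly}. On the sphere $T=f\cdot(\alpha-s\beta)$, whence $\|T\|_+\le C\|f\|_+$ by H\"older's inequality, Lemma \ref{lem_poly}(b) and (a). This proves (b).

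For (c), the entries of $J_f$ in the row of $z_0$ are, modulo $R$, the components of $\eta(2h\nabla\beta+\beta\nabla h+2s\nabla\alpha)$. By (b) and \eqref{eq_ab},
\begin{align*}
\|J_f\|_+\ge c\big(\|\nabla\alpha\|_\Gamma+\|2h\nabla\beta+\beta\nabla h\|_\Gamma\big).
\end{align*}
Since $v_+(f)\le C(\|\nabla\alpha\|_\Gamma^2+\|\beta\|_\Gamma^2)$, it suffices to bound the last norm from below when $\|\beta\|_\Gamma=1$. Suppose that it tends to zero along a sequence. Its first component is $\beta_1(2+z_1\partial_1)h+\beta_0\partial_1h$, and $2+z_1\partial_1$ multiplies each monomial by at least $2$. If $|\beta_1|$ stays away from zero along a subsequence, the quadratic part and then the linear part give $\Var_\Gamma[h]\to0$. If $\beta_1\to0$, then $|\beta_0|\to1$ and $\|\nabla h\|_\Gamma\to0$. Both are impossible.
\end{proof}

We now add the second hemisphere.

\begin{Lemma}\label{lem_full}
Let $r\in\{1,2\}$ and $\psi(s)=\min\{1,|s|\}^r$. For every quadratic $f$,
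\begin{align*}
\E_P[\psi(f)]\asymp\psi(N_+(f))+\pi_-\psi(N_-(f)).
\end{align*}
Moreover, $\|f\|_P^2\le C(1+\pi_-L^{16})\|f\|_\Gamma^2$ whenever $\deg f\le4$.
\end{Lemma}

\begin{proof}
Since $p_\theta(\rho x)=e^{-2\mu_1x_1}p_\theta(x)$, we have $P(x_1>0)\ge1/2$ and, for $g\ge0$,
\begin{align}\label{eq_split}
\E_P[g]\asymp\E_{P_+}[g]+\E_{P_+}\big[e^{-2\mu_1x_1}\,g\circ\rho\big].
\end{align}
By Lemma \ref{lem_geo}(a), $L\ge1$ and $t^2(\Sigma^{-1})_{11}=t^2/w_1+t^4/\omega^2\le5L^4$. Expand $f(\rho x)=\sum_j(-2x_1)^j\partial_{x_1}^jf(x)/j!$. By (G1), each derivative increases the norm by a factor of at most $C(\Sigma^{-1})_{11}^{1/2}$, and each factor $x_1$ by at most $Ct$. Hence
\begin{align}\label{eq_refl}
\|f\circ\rho\|_\Gamma\le CL^{2k}\|f\|_\Gamma\qquad\text{if }\deg f\le k\le4 .
\end{align}
In particular, $N_-(f)=N_+(f\circ\rho)\le CL^4N_+(f)$ for quadratics.

Under $P_+$, the variable $Z=\max\{-\zeta,0\}$ lies in $[0,L]$, and $x_1\ge t(1-Z/L)$. By Lemmas \ref{lem_poly} and \ref{lem_norm}, $\|\exp(c\sqrt Z)\|_+\le C$ for small $c$. The function $s\mapsto-2\mu_1t(1-s/L)-c\sqrt s$ is convex, so on $[0,L]$ it is largest at an endpoint. Therefore
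\begin{align}\label{eq_weight}
\|e^{-2\mu_1x_1}\|_+\le C\big(\pi_-+e^{-c\sqrt L}\big).
\end{align}
The last assertion of the lemma follows from \eqref{eq_split}--\eqref{eq_weight}, the Cauchy-Schwarz inequality, and Lemmas \ref{lem_poly}(b) and \ref{lem_norm}(a).

Now let $f$ be quadratic. Lemmas \ref{lem_poly}(b) and \ref{lem_norm}(b) give $\E_{P_+}[\psi(f)]\asymp\|\psi(f)\|_+\asymp\psi(N_+(f))$. With $g=\psi(f)$, the second term of \eqref{eq_split} is thus at most
\begin{align*}
C\big(\pi_-+e^{-c\sqrt L}\big)\psi(N_-(f))\le C\pi_-\psi(N_-(f))+C\psi(N_+(f)).
\end{align*}
For the lower bound, suppose first that $\mu_1t>L$. Then $\pi_-\le e^{-2L}$, so $\pi_-\psi(N_-(f))\le C\psi(N_+(f))$ and the first term of \eqref{eq_split} suffices. If $\mu_1t\le L$, then $e^{-2\mu_1x_1}\ge\pi_-e^{-2|\zeta|}$. With $P_+$-probability at least $1/2$ we have both $|\zeta|\le C$ and $|f\circ\rho|\ge cN_-(f)$. So the second term is at least $c\pi_-\psi(N_-(f))$.
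\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_dist}]
Let $X\sim P=P_\theta$ and $X'\sim P'=P_{\theta'}$ be independent, and put $\ell=f(X')-f(X)$. The density of $P'\otimes P$ with respect to $P\otimes P'$ is $e^{-\ell}$, because the normalising constants cancel. The total variation and squared Hellinger distances between these two products are within a factor $2$ of those between $P$ and $P'$. Exchanging the coordinates changes the sign of $\ell$. Hence
\begin{align*}
\TV(P,P')\asymp\E\big[(1-e^{-\ell})\mathbf 1_{\{\ell>0\}}\big],\qquad \He^2(P,P')\asymp\E\big[(1-e^{-\ell/2})^2\mathbf 1_{\{\ell>0\}}\big],
\end{align*}
and $\E[\psi(\ell)\mathbf 1_{\{\ell<0\}}]=\E[\psi(\ell)e^{-\ell}\mathbf 1_{\{\ell>0\}}]$. So the two quantities are comparable to $\E[\psi(\ell)]$, with $r=1$ and $r=2$ respectively.

Apply Lemma \ref{lem_full} and \eqref{eq_N} first to $X$, conditionally on $X'$, and then to $X'$. Since $u_\pm(f-s)=u_\pm(f)-s$ for constants $s$, we obtain
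\begin{align*}
\E[\psi(\ell)]&\asymp\sum_i\pi_i\Big(\psi\big(\sqrt{v_i(f)}\big)+\E\big[\psi(f(X')-u_i(f))\big]\Big)\\
&\asymp\sum_{i,j}\pi_i\pi_j'\Big(\psi\big(\sqrt{v_i(f)}\big)+\psi\big(\sqrt{v_j'(f)}\big)+\psi\big(u_j'(f)-u_i(f)\big)\Big)\asymp D_r(\theta,\theta').\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_fisher}]
Apply Lemma \ref{lem_full} with $r=2$ to $\eta(f-s)$, divide by $\eta^2$, and let $\eta\to0$. By \eqref{eq_N}, $\E_P[(f-s)^2]\asymp\sum_i\pi_i\big(v_i(f)+(u_i(f)-s)^2\big)$. Now minimise over $s\in\mathbb R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_fail}]
In this proof, write $\kappa=\kappa_n$, $y=\sqrt\kappa\,(x_2,\ldots,x_d)$ and $u=\kappa(1-x_1)\in[0,2\kappa]$. The true log-density is $-u$ up to a constant, and $\|y\|^2=2u-u^2/\kappa$. The functions $y_i$, $y_iy_j$ ($i\le j$), $uy_i$ and $u^2$ form a basis of the quadratics on the sphere modulo constants. By Laplace's method, $(y,u)$ converges in distribution, with all moments, to $(Z,\|Z\|^2/2)$, where $Z\sim N(0,I_{d-1})$.

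Let $\mathcal Lg=\Delta_{\mathcal S}g-\langle\nabla_{\mathcal S}u,\nabla_{\mathcal S}g\rangle$. By \eqref{eq_st}, the error $f=q_{\hat\theta_n^{\mathrm{ST}}}-q_{\theta_n}$ solves
\begin{align*}
\overline{\kappa^{-1}\langle\nabla_{\mathcal S}f,\nabla_{\mathcal S}g\rangle}=-\overline{\kappa^{-1}\mathcal Lg}\qquad\text{for all basis functions }g .
\end{align*}
On basis functions, the expressions under the bars are polynomials in $(y,u,1/\kappa)$. At $1/\kappa=0$ and $u=\|y\|^2/2$ they become $\nabla_yf^\top\nabla_yg$ and $\Delta_yg-y^\top\nabla_yg$. The limiting Gram matrix is invertible, and $\mathcal Lg$ has mean zero. By the law of large numbers and Lyapunov's central limit theorem, the estimator exists with probability tending to one, and the coefficients of $\sqrt nf$ converge to a centred normal vector.

Let $B$ be the limit of the coefficient of $u^2$. The polynomial $g=u^2-(d+1)u+(d^2-1)/4$, with $u=\|y\|^2/2$, is an eigenfunction of $\Delta_y-y^\top\nabla_y$. It is orthogonal to all polynomials in $y$ of degree at most three, and it has variance $(d^2-1)/2$. Testing the limiting equation with $g$ shows that $B\sim N(0,2/(d^2-1))$.

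By Skorokhod's representation, we may assume that the coefficients converge almost surely. Constants may now depend on $d$ and on the outcome. Up to an additive constant, the fitted log-density is
\begin{align*}
\hat q=-u+n^{-1/2}\big((B+o(1))u^2+O(1+u^{3/2})\big),
\end{align*}
uniformly on the sphere.

Suppose that $B>\tau/2$. Then $\sqrt n\,\hat q/\kappa^2$ converges uniformly to $-\tau(1-x_1)+B(1-x_1)^2$, whose unique maximum is at $-e_1$. Since $\kappa^2/\sqrt n\to\infty$, the fitted law concentrates at $-e_1$. The true law concentrates at $e_1$, so the distance tends to $1$.

Suppose that $B<\tau/2$. We have $u\ge u^2/(2\kappa)$ and $n^{-1/2}u^{3/2}\le n^{-1/4}(u+n^{-1/2}u^2)$. Hence $\hat q\le1-cu$ for large $n$. Also $\hat q+u\to0$ uniformly on $\{u\le M\}$ for each $M$. Finally, with respect to surface area, $\int_{u>M}e^{-cu}\le e^{-cM/2}\int e^{-cu/2}\le Ce^{-cM/2}\int e^{-u}$. Therefore $\int|e^{\hat q}-e^{-u}|=o(\int e^{-u})$, and the distance tends to $0$.

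The theorem follows because $\mathbb P(B>\tau/2)=\Phi(-\tau\sqrt{(d^2-1)/8})$.
\end{proof}

The last lemma shows that perturbations which are small under $G$ cannot create a dominant new mode.

\begin{Lemma}\label{lem_exp}
If $g$ is a quadratic with $\|g\|_G\le c$, then $\E_P[e^g]\le C$.
\end{Lemma}

\begin{proof}
If $\|g\|_G$ is small enough, the formula for Gaussian integrals gives $\|e^g\|_G\le C$. The divergence theorem in the variable $x$, applied to the field $e^gWx$, yields
\begin{align*}
2\int e^g\,x^\top Wx\,dG_0=\int_{Q<0}e^g\big(\tr W-x^\top(x-m)+x^\top W\nabla_xg\big)\,dG\le CS .
\end{align*}
Here we used (G1) and $m^\top Wm+\|W\|_F^2\le CS^2$. By \eqref{eq_G0} and Lemma \ref{lem_norm}(a), the mass of $G_0$ is at least $c/S$. So $T=x^\top Wx/S^2$ satisfies $\E_P[e^gT]\le C$.

Lemma \ref{lem_norm}(b), applied to each $x_i$, gives $\E_{P_+}[T]\ge c\,\E_\Gamma[T]=c\,(a^2+\tr(W\Sigma))/S^2\ge c$. Since $T\circ\rho=T$, Lemma \ref{lem_poly}(b) and \eqref{eq_split} give $\E_P[T^{-1/19}]\le C$. By H\"older's inequality, $\E_P[e^{g/20}]\le C$. Now replace $g$ by $20g$.
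\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_est}]
(i) Let $\eta=1/50$, $\varrho=t^2/w_1\ge1$ and $\beta^2=\sum_{i\ge2}w_im_i^2$. We first show that $P$ is not unimodal if $w_2\le\eta w_1$ and $\beta\le\eta w_1$. On the sphere, up to a constant,
\begin{align*}
q_\theta=\mu_1x_1-\tfrac12E(y),\qquad E(y)=\sum_{i\ge2}\Big(\frac1{w_i}-\frac1{w_1}\Big)(y_i-y_i^0)^2,\qquad y_i^0=\frac{m_i}{1-w_i/w_1}.
\end{align*}
Since $(1-s)^{-2}\le1+6s$ on $[0,1/2]$, we have $t_0^2:=1-\|y^0\|^2\ge t^2-6\eta^2w_1\ge t^2/2$. If $\|y\|=1$, the Cauchy-Schwarz inequality gives
\begin{align*}
t_0^2=2(y^0)^\top(y-y^0)+\|y-y^0\|^2\le\eta w_1\big(2\sqrt{8E(y)}+2E(y)\big)\le\eta w_1\big(3+5E(y)\big).
\end{align*}
Hence $E(y)/2\ge4t_0^2/w_1>\mu_1t_0$. So $q_\theta$ is larger at both points $(\pm t_0,y^0)$ than anywhere on the equator $x_1=0$, and each open hemisphere contains a local maximum.

For unimodal $P$ we therefore have $w_2>\eta w_1$ or $\beta>\eta w_1$. Now $\omega\ge w_2$ and $\omega\ge(\Sigma_0)_{11}=w_1\beta^2/(\beta^2+w_1^2\varrho)$, so $\omega\ge cw_1/\varrho$ in both cases. Thus $L^2\le t^2(\Sigma^{-1})_{11}\le C\varrho^4$, while $\pi_-\le e^{-2(\varrho-1)}$. This proves (i).

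(ii) Constants may now depend on $K$ and $\delta$. Put $\varepsilon_n=d/\sqrt n$. By Lemma \ref{lem_full},
\begin{align}\label{eq_mom}
\|f\|_P\le C\|f\|_\Gamma\qquad\text{if }\deg f\le4 .
\end{align}

\emph{The first half of the sample.} By \eqref{eq_mom} and Lemma \ref{lem_norm}(b), under $P$ the mean of $z$ is bounded and its covariance lies between $cI_d$ and $CI_d$. Each $z_i$ and $z_iz_j$ has variance at most $C$. Apply Chebyshev's inequality in the Frobenius norm. With probability at least $1-\delta/3$,
\begin{align*}
\hat\xi=\xi+\Sigma^{1/2}\hat z,\quad\|\hat z\|\le C,\qquad \hat\Sigma=\Sigma^{1/2}B\Sigma^{1/2},\quad cI_d\preceq B\preceq CI_d .
\end{align*}
We condition on a first half with these properties.

\emph{The linear system.} In the coordinates $z$, after division by $\omega^2/4$, the test field is
\begin{align*}
V_g=(\nabla R^\top B\nabla R)B\nabla g-(\nabla R^\top B\nabla g)B\nabla R .
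\end{align*}
Thus $V_g^\top\nabla g=\frac12\|B^{1/2}J_gB^{1/2}\|_F^2\ge c\|J_g\|_F^2$. By Lemmas \ref{lem_norm}(c) and \ref{lem_poly}(b), $P(\|J_g\|_F^2\ge c\,v_+(g))\ge1/4$ for every $g$. Membership in $\{\|J_g\|_F^2\ge s\}$ is one polynomial inequality of degree two in the $O(d^2)$ parameters $(g,s)$. These sets therefore have Vapnik-Chervonenkis dimension $O(d^2)$ \cite{gj}, and the expected uniform deviation of their empirical probabilities is at most $C\varepsilon_n$ \cite[Chapter 4]{dl}. So with probability at least $1-\delta/3$,
\begin{align}\label{eq_gram}
\overline{V_g^\top\nabla g}\ge c\,v_+(g)\qquad\text{for all quadratics }g .
\end{align}
The form $v_+$ is positive definite modulo $1$ and $Q$. Hence \eqref{eq_new} has a unique solution on this event.

Let $\mathcal Ag=\dv V_g+V_g^\top\nabla q_\theta$, which has mean zero under $P$. Since $V_g^\top\nabla R=0$, \eqref{eq_dens} gives
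\begin{align*}
\mathcal Ag=\dv V_g-z^\top V_g+V_g^\top\big(\tfrac14(b^\top z)b-\delta_1\nabla\zeta\big).
\end{align*}
This polynomial has degree at most four and does not change when a multiple of $Q$ is added to $g$. By (G1) and \eqref{eq_mom}, $\|\mathcal Ag\|_P^2\le Cv_+(g)$. Sum over a $v_+$-orthonormal basis and use Markov's inequality. With probability at least $1-\delta/3$, we get $|\overline{\mathcal Ag}|\le C\varepsilon_n\sqrt{v_+(g)}$ for all $g$. The error $f=q_{\tilde\theta}-q_\theta$ satisfies $\overline{V_f^\top\nabla f}=-\overline{\mathcal Af}$. By \eqref{eq_gram}, after adding a constant and a multiple of $Q$ to $f$, we have $\|f\|_\Gamma\le C\varepsilon_n$.

\emph{The correction.} By \eqref{eq_corr}, $P_{\hat\theta_n}$ is proportional to $e^{\hat f}P$, where
\begin{align*}
\hat f=f-\Lambda\varepsilon_n\ell^2,\qquad \ell=\frac{\hat\xi^\top(x-\hat\xi)}{\|\hat\Sigma\|_F}=\frac{\omega}{\|\hat\Sigma\|_F}\Big(\frac b2+H\hat z\Big)^\top(z-\hat z).
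\end{align*}
The factor $\omega/\|\hat\Sigma\|_F$ lies in $[c,C]$, so $\|\hat f\|_\Gamma\le C\Lambda\varepsilon_n$. We claim that $\hat f\le g$ for a quadratic $g$ with $\|g\|_G\le C\Lambda\varepsilon_n$.

Let $e=b/\|b\|$ and $s=e^\top z$, and let $z'$ be the component of $z$ orthogonal to $e$. Under $N(\xi,W)$, the vector $z'$ is standard and $s$ is an independent $N(0,\epsilon^{-2})$ variable. The measure $G$ differs from $N(\xi,W)$ by a shift of at most one standard deviation, so their norms on quadratics are equivalent. If $\epsilon\ge\epsilon_0$, for a constant $\epsilon_0$ fixed below, we can therefore take $g=\hat f$.

Suppose that $\epsilon<\epsilon_0$. By \eqref{eq_basic}, $e^\top He\le\epsilon^2w_1/\omega\le\epsilon$, so $\|He\|^2\le2\epsilon$. Thus $e^\top(b/2+H\hat z)\ge\sqrt{1-\epsilon^2}-C\sqrt\epsilon\ge1/2$ if $\epsilon_0$ is small. It follows that $\ell^2\ge cs^2-\ell_0(z')^2$ for an affine $\ell_0$ of bounded norm. Write
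\begin{align*}
f=\alpha(z')+s\beta(z')+\beta_2s^2\le\alpha+\beta^2/\varepsilon_n+C\varepsilon_ns^2 ,
\end{align*}
where $\|\alpha\|_\Gamma$, $\|\beta\|_\Gamma$ and $|\beta_2|$ are at most $C\varepsilon_n$. For $\Lambda$ large we get $\hat f\le g:=\alpha+\beta^2/\varepsilon_n+\Lambda\varepsilon_n\ell_0^2$. This quadratic does not depend on $s$, and the claim follows.

Since $\Lambda\varepsilon_n\le C_0^{-1/2}$, Lemma \ref{lem_exp} applies to $2g$ when $C_0$ is large. The squared $L^2$ distance from $\sqrt{p_\theta}$ to the line spanned by $\sqrt{p_{\hat\theta_n}}$ is $1-(1-\He^2)^2\ge\He^2$. Together with \eqref{eq_mom}, this gives
\begin{align*}
\He^2(P_{\hat\theta_n},P)\le\E_P\big[(e^{\hat f/2}-1)^2\big]\le\E_P\big[\hat f^2(1+e^g)\big]\le\|\hat f^2\|_P\big(1+\|e^g\|_P\big)\le C\Lambda^2\varepsilon_n^2 .
\end{align*}

(iii) Consider $q=\kappa(x_1+y^\top By)$ with $B$ symmetric and $\|B\|_F\le1/4$. Its only critical points on the sphere are $\pm e_1$, so the law is unimodal. As $\kappa\to\infty$, we have $x_1>0$ with probability tending to one, and $\sqrt\kappa\,y$ converges in total variation to $N(0,(I_{d-1}-2B)^{-1})$.

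Let $s=c_1\min\{1,d/\sqrt n\}$. By a volume argument, the Frobenius ball of radius $s$ contains $16^{d(d-1)/2}$ symmetric matrices at mutual distance at least $s/16$. The corresponding Gaussians have Kullback-Leibler divergences at most $Cs^2$. Their total variation distances are at least $cs$, because for centred Gaussians this distance is comparable to $\min\{1,\|\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-I\|_F\}$ \cite{dmr}. If $c_1$ is small, Fano's inequality shows that every test among them based on $2n$ observations has maximal error probability at least $2/3$. For $\kappa$ large, the separation and an error probability of at least $1/2$ carry over to this finite family on the sphere. Choosing the member closest to $\hat P$ defines such a test, and (iii) follows.
\end{proof}

\end{document}
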